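# Worst-case sample complexity of change point detection in noisy quasi-periodic signals

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor in the exponent, how many periods of a noisy quasi-periodic signal are needed in the worst case to detect a change of its waveform. The waveform has $K$ harmonics and norm at most one. Each period is observed with an unknown phase in Gaussian noise of known level $\sigma$. The change moves the noise-free sliding window point cloud by at least $\varepsilon$ in Wasserstein distance. For small $\varepsilon$, $K\ge1/\varepsilon$ and $\sigma^2\log K\ge1$, the number of periods is

$$\Big(\frac{\sigma^2\log K}{\varepsilon}\Big)^{\Theta(r)},\qquad r=\frac{\log K}{\varepsilon\log(1/\varepsilon)}.$$

For fixed $\varepsilon$ and $\sigma$ this is $K^{\Theta(\log\log K)}$. The lower bound holds for detectors that know both waveforms. The upper bound is attained by an unsupervised, though computationally expensive, two-window statistic. The main step is to show that $\Theta(r)$ moments are necessary and sufficient to determine every such cloud to accuracy $\varepsilon$.

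## 1 Introduction

A heartbeat repeats its shape much more faithfully than its timing. Shvetsov, Buzun and Dylov [1] proposed a change point detector built on this fact. A first sliding window, one period long, turns the signal into points near a closed curve, and so removes the phase. After a projection on principal components, a second window compares two consecutive parts of the point cloud in Wasserstein distance.

Their theory concerns the calibration of the threshold. Their experiments suggest that the method applies to almost any harmonic signal and competes with supervised classifiers. We ask how far any method can go on this task. How many loops of the curve must be observed before every change of a given size becomes visible?

We use the following model. Let $\mathcal F_K$ be the $2K$-dimensional space of real, mean-zero trigonometric polynomials of degree at most $K$ on $\mathbb T=\mathbb R/\mathbb Z$, with the $L^2$ norm. Let $\mathcal B_K$ be its unit ball, and put $R_\theta f=f(\theta+\cdot)$. The record consists of $n$ periods, or *loops*:

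$$Y_i=\begin{cases}R_{\theta_i}f+\sigma\xi_i,& i\le\tau^*,\\ R_{\theta_i}g+\sigma\xi_i,& i>\tau^*.\end{cases}$$

Here $f,g\in\mathcal B_K$, and the $\xi_i$ are independent standard Gaussian vectors in $\mathcal F_K$. The phases $\theta_i$ are unknown and independent of the noise. The hypotheses are

$$\mathcal H_0:\rho(f,g)=0,\qquad \mathcal H_1:\rho(f,g)\ge\varepsilon,\qquad \rho(f,g)=\min_\theta\|g-R_\theta f\|. \tag{1}$$

Section 2.1 shows that $\rho$ is exactly the Wasserstein distance between the noise-free clouds.

Let $h^*$ be the least $h$ such that, for $n=2h$ and $\tau^*=h$, some possibly randomized test has both error probabilities at most $1/4$, for all waveforms and all phases. Throughout,

$$r=r(K,\varepsilon)=\frac{\log K}{\varepsilon\log(1/\varepsilon)},\qquad s=\sigma^2\log K .$$

For $\varepsilon$ below an absolute constant, $K\ge1/\varepsilon$ and $s\ge1$, we prove that

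$$\log h^*\asymp r\log\frac s\varepsilon=\frac{\log K}{\varepsilon}\Big(1+\frac{\log s}{\log(1/\varepsilon)}\Big), \tag{2}$$

with absolute implied constants. The same formula governs the estimation of the waveform up to a shift. The lower bound covers every function of the record, including overlapping windows, projections and bootstrap thresholds.

Change detection in exactly periodic processes is treated in [3], and a shift-invariant kernel two-sample test is given in [4]. With independent uniform phases, our model is *multi-reference alignment*. Bandeira, Niles-Weed and Rigollet [5] found the estimation rate $\sigma^{2K-1}/\sqrt n$, for fixed $K\ge2$ and nonzero Fourier coefficients bounded away from zero. They left open the dependence on the dimension and the removal of that assumption. In its range, (2) answers both questions on the logarithmic scale.

Other results restrict the waveform or the regime. Three moments suffice when the Fourier support is full [6]. Dou, Fan and Zhou [7] obtained rates polynomial in $K$ when the Fourier magnitudes are comparable or decay slowly. Romanov, Bendory and Ordentlich [8] found a transition at $s\asymp1$ for Gaussian random waveforms. Bontemps and Gadat [9] gave non-matching logarithmic bounds for Sobolev waveforms with an unknown phase density. Sharon and Xu [10] relate high-noise symmetry testing on a fixed class to the first moment that separates the hypotheses.

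The difficulty is to count the moments that determine a cloud *approximately*, with no assumption on its spectrum. Moments see the Fourier phases only through short additive relations among the frequencies. We show that phases which respect almost all relations of length $O(r)$ are close to those of a single shift. The proof samples the spectrum, bounds the growth of the resulting sumsets, and builds an approximate common eigenvector of the translations. A coding construction shows that the order $r$ cannot be reduced.

## 2 Methodology

Logarithms are natural, $\mathbf e(x)=e^{2\pi ix}$, and $|x|_{\mathbb T}$ is the distance from $x$ to the nearest integer. The Fourier coefficients of $f$ are denoted by $f_k$. The letters $c,C$ denote positive absolute constants that may change between statements.

### 2.1 The first window: point clouds and their moments

A window of one period that starts at time $\theta$ contains $R_\theta f$. The sliding window cloud [1, 2] is therefore the law $\mu_f$ of $R_\theta f$ for uniform $\theta$. Sampling at $M\ge2K+1$ equally spaced lags loses nothing. The root mean square of the samples equals the $L^2$ norm, and independent Gaussian errors of variance $M\sigma^2$ project to $\sigma\xi$.

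For every $p\ge1$,

$$W_p(\mu_f,\mu_g)=\rho(f,g).$$

Indeed, any two points of the two clouds are at least $\rho(f,g)$ apart. If $\theta_0$ attains the minimum in (1), the coupling $(R_{\theta+\theta_0}f,R_\theta g)$ attains this distance.

Let $P_f$ be the law of $R_\theta f+\sigma\xi$ for uniform $\theta$, and let $L_f=dP_f/dP_0$. Put $M_j(f)=\mathbb E(R_\theta f)^{\otimes j}$ and

$$\Delta_\ell(f,g)=\max_{1\le j\le\ell}\ \sup_{\|v\|\le1}\big|\mathbb E\langle v,R_\theta f\rangle^j-\mathbb E\langle v,R_\theta g\rangle^j\big|.$$

By polarization, $\Delta_\ell(f,g)=0$ exactly when $M_j(f)=M_j(g)$ for all $j\le\ell$. The next lemma is a standard moment comparison (see [5, 11]). We prove it because we need constants that do not depend on $K$.

**Lemma 1.** *Let $f,g\in\mathcal B_K$.*

*(a) $\Delta_\ell(f,g)\le2(1+\sigma\sqrt{2\ell})^\ell\,\mathrm{TV}(P_f,P_g)^{1/2}$.*

*(b) If $\Delta_\ell(f,g)=0$ and $\sigma^2\ell\ge e^4$, then $\chi^2(P_g\|P_f)\le(\sigma^2\ell)^{-\ell/2}$.*

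*Proof.* (a) We may take $\|v\|=1$. Let $Z,Z'$ be independent standard normal variables and put $H(y)=\mathbb E(y+i\sigma Z)^j$. Then $\mathbb EH(x+\sigma Z')=x^j$. Since $\mathbb E|Z'+iZ|^{2j}=2^jj!\le(2j)^j$, the inequalities of Jensen and Minkowski give

$$\mathbb EH(x+\sigma Z')^2\le(1+\sigma\sqrt{2j})^{2j}\qquad(|x|\le1).$$

The difference of the $j$-th moments equals $\int H(\langle v,y\rangle)\,d(P_f-P_g)$. Apply Cauchy–Schwarz with respect to $|P_f-P_g|\le P_f+P_g$.

(b) Since $\mathbb ER_\theta f=0$, Jensen's inequality gives $L_f\ge e^{-1/(2\sigma^2)}\ge e^{-\ell}$. For independent uniform $\theta,\theta'$,

$$\int L_fL_g\,dP_0=\mathbb Ee^{\langle R_\theta f,R_{\theta'}g\rangle/\sigma^2}=\sum_{j\ge0}\frac{\langle M_j(f),M_j(g)\rangle}{\sigma^{2j}j!}.$$

Each moment tensor has Hilbert–Schmidt norm at most one. Hence

$$\chi^2\le e^\ell\int(L_f-L_g)^2dP_0\le4e^\ell\sum_{j>\ell}\Big(\frac e{\sigma^2\ell}\Big)^j\le\Big(\frac{e^2}{\sigma^2\ell}\Big)^\ell\le(\sigma^2\ell)^{-\ell/2}.\qquad\square$$

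### 2.2 The second window: a shift-invariant statistic

We keep the two-window scan of [1], but compare the halves on the sets used in Yatracos's minimum distance method [12]. Suppose that $\kappa>0$ satisfies

$$\mathrm{TV}(P_f,P_g)\ge\kappa\quad\text{for all }f,g\in\mathcal B_K\text{ with }\rho(f,g)\ge\varepsilon. \tag{3}$$

Take a $(\sigma\kappa/8)$-net $\mathcal N\subset\mathcal B_K$ with $|\mathcal N|\le(1+16/(\sigma\kappa))^{2K}$. Let $\mathcal A$ consist of the sets $\{L_u>L_v\}$ for $u,v\in\mathcal N$.

For $h\le\tau\le n-h$, let $\mu_l(\tau)$ and $\mu_r(\tau)$ be the empirical measures of $Y_{\tau-h+1},\dots,Y_\tau$ and of $Y_{\tau+1},\dots,Y_{\tau+h}$. The detector raises an alarm at $\tau$ if

$$T(\tau)=\max_{A\in\mathcal A}|\mu_l(\tau)(A)-\mu_r(\tau)(A)|>\kappa/3 .$$

It uses no information about $f$, $g$, $\tau^*$ or the phases.

**Lemma 2.** *Assume (3) and $h\ge32\kappa^{-2}\log(2n|\mathcal N|^2/\alpha)$. For any phases, each of the following holds with probability at least $1-\alpha$.*

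*(a) Under $\mathcal H_0$ there is no alarm.*

*(b) Under $\mathcal H_1$, with $h\le\tau^*\le n-h$, there is an alarm at $\tau^*$ and none at distance $h$ or more from it.*

*(c) Given $h$ loops with waveform $f$ and empirical measure $\hat\mu$, any minimizer $\hat f\in\mathcal N$ of $\max_{A\in\mathcal A}|\hat\mu(A)-P_{\hat f}(A)|$ satisfies $\rho(f,\hat f)<\varepsilon$.*

*Proof.* If $u$ is the net point nearest to $f$, then $\mathrm{TV}(P_f,P_u)\le\|f-u\|/(2\sigma)\le\kappa/16$. Let $v$ be the net point nearest to $g$. The set $\{L_u>L_v\}$ attains $\mathrm{TV}(P_u,P_v)$, so

$$\rho(f,g)\ge\varepsilon\quad\Longrightarrow\quad\max_{A\in\mathcal A}|P_f(A)-P_g(A)|\ge3\kappa/4. \tag{4}$$

Every $A\in\mathcal A$ is invariant under shifts, and so is the law of the noise. Given the phases, the variables $1\{Y_i\in A\}$ are therefore independent, with mean $P_f(A)$ before the change and $P_g(A)$ after it.

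By Hoeffding's inequality, all their averages over $h$ consecutive loops are within $\kappa/8$ of their means, except with probability $2n|\mathcal N|^2e^{-h\kappa^2/32}\le\alpha$. On that event, $T(\tau)\le\kappa/4$ for a window without a change, and $T(\tau^*)\ge\kappa/2$ under $\mathcal H_1$. This proves (a) and (b).

In (c), the same event gives $\max_A|P_f(A)-P_{\hat f}(A)|\le\kappa/8+\kappa/8+\kappa/16$. Now use (4). $\square$

### 2.3 Moment approximation

It remains to find $\kappa$. We need two lemmas, in both of which $D\ge1$ and $\nu\ge2$ are integers and $N=64^\nu$.

The first lemma transfers a doubling bound from an unspecified small scale to a prescribed large one. Breuillard and Tointon [15] proved a transfer of this kind for word balls in general groups. We need bounded coefficients and a bound exponential in $D$. The proof combines Ruzsa's covering argument (see [13]) with binary rounding in the style of [14].

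**Lemma 3 (Doubling).** *Let $k_1,\dots,k_m$ be integers with $|k_i|\le N^D$. For $a\in\mathbb Z^m$ and $t\ge0$, put*

$$|a|_*=\max\{\|a\|_1/D,\ \|a\|_\infty\},\qquad B_t=\Big\{\sum_ia_ik_i:\ |a|_*\le t\Big\}.$$

*Then $|B_{6N}|\le e^{17D}|B_{3N}|$.*

*Proof.* The sets $B_t$ are symmetric and $B_t+B_u\subset B_{t+u}$. Write $Q\cdot B=\{Qx:x\in B\}$ and $\lambda=18\nu$. We first show that, for every integer $t\ge1$,

$$B_{2t}\subset2\cdot B_t+B_\lambda. \tag{5}$$

Let $|a|_*\le2t$. After changing the signs of some $k_i$, assume that all $a_i\ge0$. Let $J$ be the set of indices for which $a_i$ is odd.

Suppose that $|J|\ge\lambda D$, and choose $\lambda D$ indices from $J$. They have $2^{\lambda D}=N^{3D}$ subsets, and the corresponding sums of the $k_i$ take at most $2\lambda DN^D+1<N^{3D}$ values. Hence some nonzero $z\in\{-1,0,1\}^m$, supported on $J$, satisfies $\sum z_ik_i=0$. Choose its sign so that $\sum z_i\le0$.

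The vector $a+z$ represents the same integer as $a$. Its entries lie in $[0,2t]$, its $\ell_1$ norm is no larger, and it has fewer odd entries. Repeat until $|J|<\lambda D$. The decomposition $a=2\lfloor a/2\rfloor+1_J$ then proves (5).

By induction, for every power of two $Q$,

$$B_{Qt}\subset Q\cdot B_t+B_{(Q-1)\lambda}. \tag{6}$$

Next, $|B_N|\le2DN^{D+1}+1\le N^{4D}=64^{4D\nu}$. The product of the ratios $|B_{8t}|/|B_t|$ over the $\nu$ scales $t=8^\nu,\dots,8^{2\nu-1}$ is at most $|B_N|$. So one of these scales satisfies

$$|B_{8t}|\le64^{4D}|B_t|\le e^{17D}|B_t|.$$

Take a maximal $X\subset B_{6t}$ for which the sets $x+B_t$, $x\in X$, are disjoint. Then $|X|\le e^{17D}$ and $B_{6t}\subset X+B_{2t}$. Put $Q=N/t$. Since $\lambda\le8^\nu\le t$, (6) gives

$$B_{6N}\subset Q\cdot B_{6t}+B_N\subset Q\cdot X+B_{3N}.\qquad\square$$

The second lemma says that phases which respect short relations come from a shift. Its last step follows the use of eigenfunctions of balls in the coding bounds of Friedman and Tillich [16] and of Navon and Samorodnitsky [17].

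**Lemma 4 (Approximate shifts).** *Let $\gamma$ be a symmetric probability distribution on the integers in $[-N^D,N^D]$, and let $\varphi:\mathbb Z\to\mathbb T$ be odd. Let $(U_j,V_j)$ be the sum of $j$ independent copies of $(k,\varphi(k))$, where $k\sim\gamma$. Suppose that*

$$d_j:=\mathbb E\big[1\{U_j=0\}(1-\cos2\pi V_j)\big]\le N^{-144DN}\qquad(1\le j\le13DN).$$

*Then some $\theta\in\mathbb T$ satisfies*

$$F(\theta):=\sum_k\gamma_k|\mathbf e(\varphi(k))-\mathbf e(k\theta)|^2\le(100/N)^2 .$$

*Proof.* **Step 1: sampling the spectrum.** Put $m=DN^5$ and draw $k_1,\dots,k_m$ independently from $\gamma$. Write $\varphi_i=\varphi(k_i)$ and

$$\hat F(\theta)=\frac1m\sum_i|\mathbf e(\varphi_i)-\mathbf e(k_i\theta)|^2.$$

Each summand lies in $[0,4]$ and is $4\pi N^D$-Lipschitz in $\theta$. Apply Hoeffding's inequality with deviation $N^{-2}$ on a uniform grid of $N^{D+2}$ points. Except with probability $N^{D+2}e^{-DN/8}\le1/4$, we obtain

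$$F(\theta)\le\hat F(\theta)+14/N^2\quad\text{for all }\theta. \tag{7}$$

Divide $\mathbb T$ into $N^2$ equal arcs. A *cell* is a set $\{x\}\times I$, where $x\in\mathbb Z$ and $I$ is one of the arcs. Call it *$j$-popular* if $(U_j,V_j)$ falls in it with probability at least $N^{-6j-5D}$. For $j\le13DN$, at most $27DN^{D+3}$ cells can be reached.

Let $z\in\{-1,0,1\}^m$ have $j$ nonzero entries. Because $\gamma$ is symmetric and $\varphi$ is odd, $(\sum z_ik_i,\sum z_i\varphi_i)$ has the law of $(U_j,V_j)$. There are at most $(2m)^j/j!\le(2N^5)^je^D$ such vectors $z$. The probability that one of them, for some $1\le j\le13DN$, lands in a cell that is not $j$-popular is at most

$$27De^DN^{3-4D}\sum_{j\ge1}(2/N)^j\le1/4 .$$

Fix a sample for which this does not happen and (7) holds. Define $|\cdot|_*$ and $B_t$ from this sample as in Lemma 3.

**Step 2: all short relations are respected.** We claim that

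$$|a|_*\le13N,\quad\sum_ia_ik_i=0\quad\Longrightarrow\quad\Big|\sum_ia_i\varphi_i\Big|_{\mathbb T}\le14/N. \tag{8}$$

Split a nonzero $a$ into the layers $z^{(l)}_i=\operatorname{sign}(a_i)1\{|a_i|\ge l\}$, for $1\le l\le\|a\|_\infty\le13N$. Their support sizes $j_l$ add up to $j=\|a\|_1\le13DN$.

Take $j$ fresh independent copies of $(k,\varphi(k))$ and split them into blocks of lengths $j_l$. Consider the event that the sum of each block lands in the cell of the corresponding layer. Its probability is at least

$$\prod_lN^{-6j_l-5D}\ge N^{-143DN}.$$

On this event $U_j=0$, and $V_j$ is within $13N\cdot N^{-2}$ of $\sum a_i\varphi_i$. If (8) failed, we would have $|V_j|_{\mathbb T}>1/N$ there. Since $1-\cos2\pi x\ge8|x|_{\mathbb T}^2$, this would give $d_j\ge8N^{-143DN-2}$, contrary to the hypothesis.

**Step 3: an almost invariant weight.** For $x\in\mathbb Z$, let $b(x)$ be the minimum of $|a|_*$ over the representations $x=\sum a_ik_i$, and let $a(x)$ be a minimizer. Put $b(x)=\infty$ if there is no representation. Define

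$$w(x)=\exp\Big(\frac{3D}N\big(6N-\max\{b(x),3N\}\big)_+\Big)-1 .$$

This function vanishes outside $B_{6N}$ and equals $e^{9D}-1$ on $B_{3N}$. With norms in $\ell_2(\mathbb Z)$, Lemma 3 gives $\|w\|^2\ge e^{17D}|B_{3N}|\ge|B_{6N}|$. Hence

$$\sum_{x\in B_{6N}}(w(x)+1)^2\le4\|w\|^2 .$$

Let $x\in B_{6N}$. If $a_i(x)=0$, then $b(x\pm k_i)\le\max\{b(x)+1/D,1\}$. It follows that $w(x\pm k_i)+1\ge e^{-3/N}(w(x)+1)$, and so

$$\big(w(x)-w(x\pm k_i)\big)_+\le\frac3N(w(x)+1).$$

At most $6DN$ indices have $a_i(x)\ne0$. For these we bound the left side by $w(x)$. Since

$$\|w(\cdot+k)-w\|^2=\sum_x\sum_\pm\big(w(x)-w(x\pm k)\big)_+^2,$$

we get

$$\frac1m\sum_i\|w(\cdot+k_i)-w\|^2\le2\Big(\frac{36}{N^2}+\frac6{N^4}\Big)\|w\|^2\le\frac{73}{N^2}\|w\|^2. \tag{9}$$

**Step 4: finding the shift.** Put $\psi(x)=w(x)\,\mathbf e\big(\sum_ia_i(x)\varphi_i\big)$ on $B_{6N}$, and $\psi=0$ elsewhere. For all $x$ and $i$,

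$$|\psi(x+k_i)-\mathbf e(\varphi_i)\psi(x)|\le|w(x+k_i)-w(x)|+\frac{28\pi}Nw(x).$$

This is immediate if one of the two weights vanishes. Otherwise it follows from (8) applied to $a(x+k_i)-a(x)-1_{\{i\}}$, whose norm $|\cdot|_*$ is at most $12N+1$.

Let $\hat\psi(\theta)=\sum_x\psi(x)\mathbf e(-x\theta)$. Plancherel's identity, (9) and $\sqrt{73}+28\pi<97$ give

$$\int_{\mathbb T}\hat F|\hat\psi|^2=\frac1m\sum_i\|\psi(\cdot+k_i)-\mathbf e(\varphi_i)\psi\|^2\le\Big(\frac{97}N\Big)^2\int_{\mathbb T}|\hat\psi|^2 .$$

As $\psi\ne0$, some $\theta$ has $\hat F(\theta)\le(97/N)^2$. Inequality (7) completes the proof. $\square$

**Theorem 1.** *Let $0<\varepsilon\le1/2000$ and $K\ge1/\varepsilon$. There is an integer $\ell\le Cr$ such that all $f,g\in\mathcal B_K$ with $\rho(f,g)\ge\varepsilon$ satisfy*

$$\Delta_\ell(f,g)\ge\varepsilon^{Cr}=K^{-C/\varepsilon}.$$

**Remark 1.** Exact identification of every cloud requires moments of order proportional to $K$ [5]. For a fixed accuracy, order $\log K$ is enough. At $\varepsilon=1/K$ we have $r=K$, so the two regimes meet. Lemma 5 below shows that the order $r$ is optimal throughout the range of the theorem.

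*Proof.* Let $N$ be the least power of $64$ that exceeds $200/\varepsilon$. Put $D=\lceil\log K/\log N\rceil$ and $\ell=13DN$. Then

$$64^2\le N\le12800/\varepsilon\le\varepsilon^{-3},\qquad DN\le25600\,r,\qquad K\le\min\{N^D,\varepsilon^{-r}\}.$$

Write $\Delta=\Delta_\ell(f,g)$ and suppose that $\Delta<\varepsilon^{Cr}$. If $C$ is large enough, the bounds above imply

$$\sqrt{2K\Delta}\le\varepsilon/2,\qquad(4/\varepsilon)^\ell\big(\Delta+\ell\sqrt{2K\Delta}\big)\le N^{-144DN}. \tag{10}$$

The second moment of $\mu_f$ in the direction $\sqrt2\cos2\pi kt$ equals $|f_k|^2$. Hence $(|f_k|-|g_k|)^2\le\big||f_k|^2-|g_k|^2\big|\le\Delta$ for every $k$.

Let $g'\in\mathcal B_K$ have the Fourier moduli of $f$ and the Fourier arguments of $g$, chosen arbitrarily for $k>0$ where $g_k=0$. Then $g'_k=\mathbf e(\varphi(k))f_k$ for an odd function $\varphi$, and $\|g-g'\|\le\sqrt{2K\Delta}$. Consequently

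$$\rho(f,g')\ge\varepsilon/2,\qquad\|f\|\ge\varepsilon/4,\qquad\Delta_\ell(f,g')\le\Delta+\ell\sqrt{2K\Delta}.$$

Put $\gamma_k=|f_k|^2/\|f\|^2$ and $v=f/\|f\|$. Then $\langle v,R_\theta g'\rangle=\|f\|\sum_k\gamma_k\mathbf e(\varphi(k)+k\theta)$. Taking $j$-th powers and integrating over $\theta$ gives, in the notation of Lemma 4,

$$\mathbb E\langle v,R_\theta f\rangle^j-\mathbb E\langle v,R_\theta g'\rangle^j=\|f\|^jd_j .$$

By (10), the hypothesis of Lemma 4 holds. So some $\theta$ satisfies

$$\|g'-R_\theta f\|=\|f\|\sqrt{F(\theta)}\le100/N<\varepsilon/2,$$

a contradiction. $\square$

## 3 Examples and sample complexity

### 3.1 Artificial waveforms

In [5], pairs with equal low-order moments are built from special Fourier supports. To keep the clouds $\varepsilon$ apart while matching about $r$ moments, we choose a growing set of frequencies by a Gilbert–Varshamov argument.

**Lemma 5.** *Let $0<\varepsilon\le1/2000$ and $K\ge1/\varepsilon$. There are $f,g\in\mathcal F_K$ of norm one and an integer $\ell\ge r/4000$ such that $\rho(f,g)\ge\varepsilon$ and $\Delta_\ell(f,g)=0$.*

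*Proof.* Put $D=\lfloor\log K/\log(1/\varepsilon)\rfloor\ge1$ and $\ell=\lfloor D/(1000\varepsilon)\rfloor$. Then $\ell\ge2D$ and $\ell\ge r/4000$. The number $V$ of vectors $a\in\mathbb Z^D$ with $\|a\|_1\le\ell$ satisfies

$$\ell<V\le2^D\binom{\ell+D}D\le(4e\ell/D)^D .$$

By Bertrand's postulate there is a prime $q$ with $V<q\le2V\le(45\varepsilon)^{-D}\le K$.

Draw $k_1,\dots,k_D$ independently and uniformly from $\{1,\dots,q\}$. Each nonzero $a$ with $\|a\|_1\le\ell$ is nonzero modulo $q$, so $\sum a_ik_i\equiv0\pmod q$ with probability $1/q$. Since $V<q$, some choice avoids all these congruences. Add the frequency $k_0=q$. Then

$$a\in\mathbb Z^{D+1},\quad0<\|a\|_1\le\ell\quad\Longrightarrow\quad\sum_{i=0}^Da_ik_i\ne0. \tag{11}$$

In particular, the frequencies are distinct. For $\varphi\in\mathbb T^{D+1}$, define the unit vector

$$f^\varphi(t)=\sqrt{\frac2{D+1}}\sum_{i=0}^D\cos2\pi(k_it+\varphi_i).$$

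A monomial of degree $j\le\ell$ in the Fourier coefficients of $R_\theta f^\varphi$ is a constant times $\mathbf e\big(\sum a_i(\varphi_i+k_i\theta)\big)$, with $\|a\|_1\le\ell$. By (11), its mean vanishes unless $a=0$. Thus $\Delta_\ell(f^0,f^\varphi)=0$ for every $\varphi$.

It remains to choose $\varphi$. We have

$$\|f^\varphi-f^{\varphi'}\|^2\ge\frac{16}{D+1}\sum_i|\varphi_i-\varphi_i'|_{\mathbb T}^2 .$$

The curve $\theta\mapsto R_\theta f^0=f^{(k_0\theta,\dots,k_D\theta)}$ has length at most $2\pi q$. It therefore contains an $\varepsilon$-net of at most $4q/\varepsilon$ points. If $\rho(f^0,f^\varphi)<\varepsilon$, then $\varphi$ lies within Euclidean distance $\varepsilon\sqrt{D+1}/2$ of the parameter of a net point.

A ball of this radius has volume at most $(\sqrt{2\pi e}\,\varepsilon/2)^{D+1}\le(3\varepsilon)^{D+1}$. These values of $\varphi$ thus have measure at most

$$12q(3\varepsilon)^D\le12\cdot15^{-D}<1 .$$

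Take $f=f^0$ and $g=f^\varphi$ for any other $\varphi$. $\square$

### 3.2 The number of loops

**Theorem 2.** *There are absolute constants $\varepsilon_0,c,C>0$ such that the following holds whenever $0<\varepsilon\le\varepsilon_0$, $K\ge1/\varepsilon$ and $s=\sigma^2\log K\ge1$.*

**1) Supervised lower bound.** *There are $f,g\in\mathcal B_K$ with $\rho(f,g)\ge\varepsilon$ and the following property. Suppose that the phases are independent and uniform, and that at most $(s/\varepsilon)^{cr}$ loops follow $\tau^*$. Then every test of "the waveform stays $f$" against "it changes from $f$ to $g$ at $\tau^*$" has error probabilities that sum to at least $0.9$.*

**2) Unsupervised upper bound.** *Let $0<\alpha\le1/4$ and $h\ge(s/\varepsilon)^{Cr}\log(n/\alpha)$. For a value of $\kappa$ that depends only on $K,\varepsilon,\sigma$, all conclusions of Lemma 2 hold.*

**3) Sample complexity.** *We have $h^*=(s/\varepsilon)^{\Theta(r)}$. The same formula gives the least number of loops, with independent uniform phases, from which every $f\in\mathcal B_K$ can be estimated with $\rho(f,\hat f)<\varepsilon$ with probability at least $3/4$.*

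**Remark 2.** Part 1 lets the test know $f$, $g$ and $\tau^*$, so labelled training data cannot help. In the worst case, supervision changes $\log h^*$ by at most a constant factor. In this limited sense, the parity with supervised methods reported in [1] can be achieved.

**Remark 3.** If $s<1$, a test may add independent noise until $s=1$, which gives $h^*\le K^{C/\varepsilon}$. For fixed $\varepsilon\le\varepsilon_0$ and $K\to\infty$, polynomially many loops therefore suffice if and only if $\sigma^2\log K$ stays bounded. If $\sigma$ is also fixed, then $h^*=K^{\Theta(\log\log K)}$.

*Proof.* 1) Take $f,g,\ell$ from Lemma 5, and put $c_1=1/4000$. For small $\varepsilon_0$,

$$\sigma^2\ell\ge\frac{c_1s}{\varepsilon\log(1/\varepsilon)}\ge\sqrt{s/\varepsilon}\ge e^4 .$$

Lemma 1(b) gives $\chi^2(P_g\|P_f)\le(s/\varepsilon)^{-c_1r/4}$.

The loops are independent, and only the $h$ loops after $\tau^*$ differ in law. If $h\le(s/\varepsilon)^{c_1r/8}$, the Kullback–Leibler divergence between the two records is at most

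$$h\chi^2\le(s/\varepsilon)^{-c_1r/8}\le\varepsilon^{c_1/(8\varepsilon)}\le1/200 .$$

Here we used $r\ge1/\varepsilon$ and took $\varepsilon_0$ small. By Pinsker's inequality, the total variation distance is at most $1/20$.

2) Take $\ell\le Cr$ from Theorem 1. Then $\sigma^2\ell\le Cs/\varepsilon$. Theorem 1 and Lemma 1(a) give (3) with $\kappa=(s/\varepsilon)^{-C'r}$, for an absolute $C'\ge1$.

Since $K\le1/\kappa$ and $1/\sigma\le\sqrt{\log K}$, we have $\log|\mathcal N|\le C\kappa^{-2}$. For small $\varepsilon_0$, the condition $h\ge\kappa^{-5}\log(n/\alpha)$ thus implies the hypothesis of Lemma 2.

3) For both upper bounds, apply part 2 with $h=\lceil\kappa^{-6}\rceil$, $n=2h$ and $\alpha=1/4$. A test that is valid for all phase sequences is valid for random phases, so part 1 bounds $h^*$ from below.

For estimation, halve $\varepsilon_0$ and apply part 1 with $2\varepsilon$, noting that $r(K,2\varepsilon)\ge r/2$. An estimator with accuracy $\varepsilon$ would distinguish the resulting pair with both error probabilities at most $1/4$. $\square$

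### 3.3 A nearly regular rhythm

The phase of a real rhythm drifts slowly from one beat to the next. To model this, let $\theta_1$ be uniform and put

$$\theta_{i+1}=\theta_i+\omega+\eta Z_i\pmod1, \tag{12}$$

where $\omega$ is known and the $Z_i$ are independent standard normal variables.

**Theorem 3.** *For every $\delta\in(0,1]$ there are $\varepsilon_\delta,c_\delta>0$ with the following property. Suppose that*

$$K^{-\delta/2}\le\varepsilon\le\varepsilon_\delta,\qquad1\le s\le K,\qquad\eta\ge K^{\delta-1}.$$

*Then the conclusion of Theorem 2, part 1, holds for the phases (12), with $n=2h$, $\tau^*=h$ and any $h\le(s/\varepsilon)^{c_\delta r}$.*

**Remark 4.** If $\eta=0$, the loops can be aligned and averaged, and $O(1+K\sigma^2/\varepsilon^2)$ of them suffice. At fixed noise and fixed small $\varepsilon$, a jitter of about $K^\delta$ sampling steps per beat already makes this number super-polynomial.

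*Proof.* Taking $\varepsilon_\delta$ small makes $K$ large. Put $K'=\lceil K^{\delta/2}\rceil$ and $Q=\lfloor K/K'\rfloor\ge K^{1-\delta/2}/4$. Apply Lemma 5 with $K'$, and replace the two waveforms by $f(Q\,\cdot)$ and $g(Q\,\cdot)$.

The new pair lies in $\mathcal B_K$ and has the same distance. Its moments agree up to an order $\ell\ge\delta r/8000$. Repeat the proof of part 1 with $c_1=\delta/8000$ and $c_\delta=c_1/8$. Under independent uniform phases, the two records are then within $1/20$ in total variation.

The records depend on the phases only through $Q\theta_i\bmod1$. Under (12), these form a random walk whose Gaussian steps have standard deviation $a=Q\eta\ge K^{\delta/2}/4$. The Fourier series of the wrapped Gaussian density shows that each step is within

$$\sum_{j\ge1}e^{-2\pi^2j^2a^2}\le e^{-K^\delta}$$

of the uniform law in total variation. Passing to (12) under both hypotheses therefore adds at most $4he^{-K^\delta}$ to the distance. Since $\log h\le2K^{\delta/2}\log^2K$, this is at most $1/20$ for large $K$. $\square$

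### 3.4 Comparison with the state of the art

Table 1 places the result among the known estimation bounds for multi-reference alignment. The works [6, 8] use discrete cyclic shifts.

| Source | Waveforms | Regime | Number of loops |
|---|---|---|---|
| [6] | Full Fourier support | $K$ fixed, high noise | Order $\sigma^6/\varepsilon^2$ |
| [5] | Nonzero coefficients bounded below | $K$ fixed, $\sigma\ge1$, $\varepsilon\to0$ | Order $\sigma^{4K-2}/\varepsilon^2$ |
| [7] | Comparable or slowly decaying magnitudes | $K$ growing, high or low noise | Polynomial in $K,\sigma,1/\varepsilon$ |
| [8] | Gaussian random | $K\to\infty$, $s\asymp1$ | Transition at a constant value of $s$ |
| Theorem 2 | All of $\mathcal B_K$ | $1/K\le\varepsilon\le\varepsilon_0$, $s\ge1$ | $(s/\varepsilon)^{\Theta(r)}$ |

*Table 1: Sample complexity for waveforms of bounded norm.*

At accuracy $\varepsilon$, the worst-case exponent of the noise has order $r$. It grows from order $\log K$ at constant accuracy to the order $K$ found in [5] as $\varepsilon$ falls to $1/K$.

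## 4 Conclusion

For small $\varepsilon$, $K\ge1/\varepsilon$ and $\sigma^2\log K\ge1$, formula (2) gives the worst-case cost of seeing a Wasserstein change in a sliding window cloud. No choice of projection, distance or bootstrap can lower it, and neither can supervision. At fixed noise, a guarantee with polynomially many loops needs an assumption on the waveform, such as that of [7], or a more regular phase than Theorem 3 allows.

These are worst-case statements for a model in which the phase is constant within each period. They do not imply that typical ECG waveforms are hard. Three questions remain open: the constant in the exponent, the sharp dependence on $\varepsilon$ when $\sigma^2\log K\to0$, and whether the upper bound can be reached without searching an exponentially large net.
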